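\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lossmix}{\mathcal{L}_S^{\mathrm{mix}}}
\newcommand{\cosim}{\mathrm{sim}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\sech}{sech}

\title{An Elementary Proof That Mixup Finds Optimal Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of Mixup for linear classification of two Gaussian classes with separability constant $\kappa$. Oh and Yun proved that about $\kappa^2/\epsilon^4$ samples bring the minimizer of the Mixup loss to cosine similarity $1-\epsilon$ with the Bayes optimal direction. Their proof analyzes the expected loss and then establishes uniform convergence for $n^2$ dependent mixed points. We give a short proof that needs neither step. We minimize the training loss along the Bayes direction only, and observe that the gradient at the resulting point is conditionally Gaussian. Curvature follows by counting, because a box that contains two data points also contains their mixtures. The only probabilistic estimates are two one-line tail bounds for independent variables. The proof covers every mixing scheme in the original theorem and lowers the sufficient sample size to $\mathcal{O}(\kappa\epsilon^{-1}\log(2/\delta))$, where $\delta$ is the failure probability.
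\end{abstract}

\section{Introduction}
Mixup \citep{zhang2018} trains a model on convex combinations of pairs of examples, with labels combined in the same manner. Several explanations of its effect have been proposed. \citet{carratino2020} and \citet{zhang2021} interpret it as data-dependent regularization, and \citet{chidambaram2021} ask when its solutions also minimize the unaugmented loss. \citet{chidambaram2025} show that linear models trained with Mixup favor features of low variance.

The work closest to ours is that of \citet{oh2023}, who study logistic regression on two symmetric Gaussian classes whose covariance scales as $1/\kappa$. They show that vanilla training can need exponentially many samples in $\kappa$ to find the Bayes optimal direction, and call this the \emph{curse of separability}. Their main theorem (Theorem~4.4 there) states that, for large $\kappa$, Mixup reaches cosine similarity $1-\epsilon$ with probability $1-\delta$ once
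\begin{equation}\label{eq:original}
n=\frac{\Omega(\kappa^2)}{\epsilon^4}\Big(1+\log\frac1\epsilon+\log\frac1\delta\Big).
\end{equation}
We know of no proof of this theorem other than theirs.

Our proof adapts three ideas from statistics. Locating the minimizer of a convex function from its behavior on a small sphere is classical \citep{hjort1993}. \citet{chardon2024} use it for logistic regression in the same gradient-and-Hessian form as we do. Evaluating the gradient at the fit of a reduced model is the idea of the score test \citep{rao1948}. The independence of that fit from the omitted Gaussian covariates also drives leave-one-predictor-out arguments \citep{elkaroui2013,sur2019}. Finally, bounding a quadratic form from below by counting well-placed points is in the spirit of the small-ball method \citep{koltchinskii2015}.

\subsection{Our Contributions}
We show that these ideas remove the need to analyze the dependence between mixed points, which is the main technical obstacle in the original proof.
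\begin{itemize}
\item In Section~\ref{sec:main}, we derive the theorem of \citet{oh2023} from three short lemmas, with no added assumption and no appeal to outside results. Theorem~\ref{thm:main} also improves $\kappa^2/\epsilon^4$ to $\kappa/\epsilon$ and makes ``large $\kappa$'' explicit.
\item As a separate supplement, Proposition~\ref{prop:dim} shows that one change to the argument gives a bound linear in the dimension, which \eqref{eq:original} does not track.
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}
The setting is that of \citet{oh2023}. The training set $S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\{0,1\}$ consists of independent draws from the following distribution $\mathcal{D}_\kappa$.

\paragraph{Data Generating Distribution.}
Fix a nonzero $\mu\in\R^d$ and a positive definite $\Sigma$ with $\norm{\mu}^2=\norm{\Sigma}$. Under $\mathcal{D}_\kappa$, the label $y$ is uniform on $\{0,1\}$ and
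\[
x\mid y\ \sim\ N\big((2y-1)\mu,\ \kappa^{-1}\Sigma\big).
\]
The Bayes optimal decision boundary has normal vector $\Sigma^{-1}\mu$.

\begin{definition}[Mixup Loss]\label{def:mix}
Let $g:[0,1]\to[0,1]$ be measurable, with $g(\lambda)>\frac12$ exactly when $\lambda>\frac12$. Let $\Lambda$ be a distribution on $[0,1]$ that gives positive probability to $\{\lambda\notin\{0,1\},\ g(\lambda)\ne\frac12\}$. Draw $\lambda_{ij}\sim\Lambda$ independently of each other and of $S$, and put $g_{ij}=g(\lambda_{ij})$ and
\[
\tilde x_{ij}=g_{ij}x_i+(1-g_{ij})x_j,\qquad
\tilde y_{ij}=\lambda_{ij}y_i+(1-\lambda_{ij})y_j .
\]
With $l(x)=\log(1+e^{-x})$, the Mixup loss is
\[
\lossmix(w)=\frac1{n^2}\sum_{i,j=1}^n\Big[\tilde y_{ij}\,l(w^\top\tilde x_{ij})+(1-\tilde y_{ij})\,l(-w^\top\tilde x_{ij})\Big].
\]
\end{definition}

\paragraph{Comparison to the Proof of \citet{oh2023}.}
The original proof has four parts. It finds the direction of the minimizer of the expected loss (their Theorem~4.2), and bounds its norm (Lemma~4.5). It estimates the expected Hessian and exponential moments by Gaussian integration (Lemmas~D.5 and~D.6). It then proves uniform convergence, using a covering argument and a concentration inequality obtained by splitting the pairs into matchings (Lemmas~4.3 and~D.9--D.11).

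We keep one of their ideas: soft labels hold the weight at constant scale. Our Lemma~\ref{lem:axis} is an empirical counterpart of their Lemma~4.5 and rests on the same two scalar inequalities. The other three parts are not needed. In their place we use Lemmas~\ref{lem:grad} and~\ref{lem:box}, each proved in a paragraph.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, and $\cosim$ for the cosine of the angle between two vectors. Set
\[
\chi=\norm{\Sigma}\,\norm{\Sigma^{-1}}\ge1,\qquad
q=\E_{\lambda\sim\Lambda}\big[(1-|2\lambda-1|)\,|2g(\lambda)-1|\big],\qquad
A=16/q .
\]
Clearly $q\le1$, and the assumption on $\Lambda$ says precisely that $q>0$. The signed labels are $s_i=2y_i-1$ and $t_{ij}=2\tilde y_{ij}-1\in[-1,1]$. On every symbol other than $y$, a tilde means mixing with weight $g_{ij}$; for example, $\tilde s_{ij}=g_{ij}s_i+(1-g_{ij})s_j$. Angle brackets denote the average over all $n^2$ pairs; for example, $\avg{t\tilde s}=n^{-2}\sum_{i,j}t_{ij}\tilde s_{ij}$.

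\section{A One-Dimensional Fit Locates the Mixup Minimizer}\label{sec:main}
We first state the result. We then choose coordinates and state the three lemmas from which it follows.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$ and $q$, with the following property. Let $\epsilon,\delta\in(0,1)$, $\kappa\ge(48/q)^2$, and
\[
n\ \ge\ \frac{C\chi\kappa}{\epsilon}\log\frac2\delta .
\]
Then, with probability at least $1-\delta$, the loss $\lossmix$ has a unique minimizer $\hat w$ on $\R^d$, and $\cosim(\hat w,\Sigma^{-1}\mu)\ge1-\epsilon$.
\end{theorem}

The constant in \eqref{eq:original} may depend on $d,\mu,\Sigma$ and the mixing scheme. Since $\kappa/\epsilon\le\kappa^2/\epsilon^4$ and $\log(2/\delta)\le1+\log(1/\delta)$, Theorem~\ref{thm:main} contains Theorem~4.4 of \citet{oh2023}.

\paragraph{Separating Signal from Noise.}
Let $w_0=\Sigma^{-1}\mu/(\mu^\top\Sigma^{-1}\mu)$, so that $w_0^\top\mu=1$. Let the columns of $Q\in\R^{d\times(d-1)}$ be a basis of $\mu^\perp$ with $Q^\top\Sigma Q=I$. We make the invertible change of variables
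\begin{equation}\label{eq:coordinates}
w=2\big(aw_0+\sqrt\kappa\,Qb\big),\qquad \theta=(a,b)\in\R\times\R^{d-1}.
\end{equation}
(If $d=1$, the block $b$ is absent.) Then $w^\top x_i=2\theta^\top v_i$, where $v_i=(u_i,z_i)=(w_0^\top x_i,\ \sqrt\kappa\,Q^\top x_i)$. Given $s_i$, this vector is Gaussian. Because $Q^\top\mu=0$, and hence $Q^\top\Sigma w_0=0$, its mean and covariance give
\begin{equation}\label{eq:law}
u_i=s_i+\tau\xi_i,\qquad \xi_i\sim N(0,1),\qquad z_i\sim N(0,I_{d-1}),
\end{equation}
with all the $s_i,\xi_i,z_i,\lambda_{ij}$ independent. Here $\tau=(\kappa\,\mu^\top\Sigma^{-1}\mu)^{-1/2}\le\kappa^{-1/2}$, since $\mu^\top\Sigma^{-1}\mu\ge\norm{\mu}^2/\norm{\Sigma}=1$. The identity $l(2x)=\log(2\cosh x)-x$ turns the loss into $\lossmix(w)=\log2+F(\theta)$, with the convex function
\begin{equation}\label{eq:F}
F(\theta)=\avg{\log\cosh(\theta^\top\tilde v)-t\,\theta^\top\tilde v}.
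\end{equation}

\paragraph{The Reference Point.}
The Bayes direction is now the ray $\{a>0,\ b=0\}$. Let $a_0$ be the smallest minimizer of $f(a)=F(a,0)$ on $[\frac14,A]$, and put $\theta_0=(a_0,0)$. This point is random, but it does not depend on $z_1,\dots,z_n$. The first two lemmas control the two blocks of $\nabla F(\theta_0)$, and the third controls the Hessian. All three assume $\kappa\ge(48/q)^2$.

\begin{lemma}\label{lem:axis}
With probability at least $1-4e^{-qn/32}$, we have $\partial_aF(\theta_0)=0$.
\end{lemma}

\begin{lemma}\label{lem:grad}
For every $\gamma>0$, with probability at least $1-2^{d/2}e^{-n\gamma^2/64}$, we have $\norm{\nabla_bF(\theta_0)}<\gamma$.
\end{lemma}

\begin{lemma}\label{lem:box}
Let $p=8^{-d}/2$. With probability at least $1-2^de^{-pn/4}$,
\[
\nabla^2F(\theta)\succeq p^2\sech^2(2\norm{\theta}_1)\,I\qquad\text{for all }\theta\in\R^d .
\]
\end{lemma}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
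The gradient at $\theta_0$ is $\mathcal{O}(n^{-1/2})$, and the curvature near $\theta_0$ has a lower bound independent of $\kappa$. So the minimizer of $F$ lies within $\mathcal{O}(n^{-1/2})$ of $\theta_0$. By \eqref{eq:coordinates}, the angle between $\hat w$ and $w_0$ is $\mathcal{O}(\sqrt{\kappa/n})$, and its cosine is $1-\mathcal{O}(\kappa/n)$. Appendices~\ref{app:main}--\ref{app:box} give complete proofs of the theorem and the lemmas.
\end{proof}

\paragraph{Why Does the Dependence Between Pairs Not Matter?}
Mixing is linear, so $\nabla_bF(\theta_0)$ collapses from a sum over $n^2$ pairs to a weighted sum of the $n$ independent vectors $z_i$. Our choice of $\theta_0$ makes the weights independent of those vectors. Mixing also preserves convex sets, so a box with $pn$ data points contains at least $p^2n^2$ mixed points, whatever the $\lambda_{ij}$ are.

\paragraph{Dependence on the Dimension.}
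The constant $C$ that we obtain is exponential in $d$, as is the one produced by the original proof. This can be avoided at the price of one classical tool, the Vapnik--Chervonenkis inequality. The next result is proved in Appendix~\ref{app:dim} and is not used for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:dim}
Theorem~\ref{thm:main} also holds for $n\ge C'\chi\kappa\epsilon^{-1}\big(d+\log\frac1\delta\big)$, where $C'$ depends only on $q$.
\end{proposition}

\section{Conclusion}
We proved that Mixup finds the Bayes optimal direction by comparing its minimizer with the best fit to the same data along that direction. This comparison avoids the expected loss and all concentration for dependent variables, and it gives a sample size linear in $\kappa$. We do not claim that the linear rate is optimal. Lemma~\ref{lem:grad} bounds every residual by its largest possible value, and cancellation among the residuals may allow a smaller bound.

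\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Set
\[
r=\frac18\sqrt{\frac{\epsilon}{\chi\kappa}}\le\frac18,\qquad
\alpha=p^2\sech^2\big(2A+2\sqrt d\big),\qquad
c=\min\Big\{\frac q{32},\ \frac{\alpha^2}{2^{14}},\ \frac p4\Big\}.
\]
Apply Lemmas~\ref{lem:axis}--\ref{lem:box} with $\gamma=\alpha r/2$. The probability that one of their conclusions fails is at most
\begin{equation}\label{eq:failure}
4e^{-qn/32}+2^{d/2}e^{-n\alpha^2r^2/256}+2^de^{-pn/4}\ \le\ 2^{d+2}e^{-cn\epsilon/(\chi\kappa)} .
\end{equation}
This is at most $\delta$ for $C=(d+2)/c$. Assume from now on that all three conclusions hold.

\paragraph{Step 1: The Minimizer Lies Within $r$ of $\theta_0$.}
We have $\norm{\nabla F(\theta_0)}<\alpha r/2$. On the closed ball of radius $r$ around $\theta_0$, we have $\norm{\theta}_1\le A+\sqrt d$ and hence $\nabla^2F\succeq\alpha I$. By Taylor's theorem, for every unit vector $h$,
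\begin{equation}\label{eq:taylor}
F(\theta_0+rh)-F(\theta_0)\ \ge\ -r\norm{\nabla F(\theta_0)}+\tfrac12\alpha r^2\ >\ 0 .
\end{equation}
So the minimum of $F$ over the ball is attained at an interior point $(\hat a,\hat b)$. By Lemma~\ref{lem:box}, $F$ is strictly convex on $\R^d$, so this point is its unique global minimizer. It satisfies $\hat a\ge\frac14-r\ge\frac18$ and $\norm{\hat b}\le r$.

\paragraph{Step 2: From Distance to Angle.}
Let $\hat w$ correspond to $(\hat a,\hat b)$ under \eqref{eq:coordinates}. From $Q^\top\Sigma Q=I$ we get $\norm{Q}\le\norm{\Sigma^{-1}}^{1/2}$. From $w_0^\top\mu=1$ we get $\norm{w_0}\ge1/\norm{\mu}=\norm{\Sigma}^{-1/2}$. Therefore
\[
\Big\lVert\frac{\hat w}{2\hat a}-w_0\Big\rVert
=\frac{\sqrt\kappa\,\norm{Q\hat b}}{\hat a}
\le8r\sqrt{\kappa\norm{\Sigma^{-1}}}
=\sqrt{\epsilon/\norm{\Sigma}}
\le\sqrt\epsilon\,\norm{w_0}.
\]
The angle between $\hat w$ and $w_0$ is thus at most $\arcsin\sqrt\epsilon$, and $\cosim(\hat w,\Sigma^{-1}\mu)\ge\sqrt{1-\epsilon}\ge1-\epsilon$. \hfill$\square$

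\subsection{Proof of Lemma~\ref{lem:axis}}\label{app:axis}
It suffices to show that $f'(\frac14)<0<f'(A)$, for then $a_0$ is an interior minimizer on $[\frac14,A]$.

\paragraph{Step 1: Three Averages.}
We claim that, with the stated probability,
\begin{equation}\label{eq:three}
\avg{t\tilde s}\ge\frac12,\qquad
\avg{(1-|t|)\,|\tilde s|}\ge\frac q8,\qquad
\eta:=\avg{(\tilde u-\tilde s)^2}^{1/2}\le\frac q{16}.
\end{equation}
If $s_i=s_j$, then $t_{ij}\tilde s_{ij}=1$. Otherwise $t_{ij}=(2\lambda_{ij}-1)s_i$ and $\tilde s_{ij}=(2g_{ij}-1)s_i$, and their product is nonnegative by the assumption on $g$. If the class sizes are $n_+$ and $n_-$, there are $n_+^2+n_-^2\ge n^2/2$ pairs of the first kind. So the first inequality always holds.

By Lemma~\ref{lem:tails}(a), $n_+,n_-\ge n/4$ except with probability $2e^{-n/16}$. Fix such labels. There are $2n_+n_-\ge n^2/4$ pairs with $s_i\ne s_j$. For each of them, $(1-|t_{ij}|)|\tilde s_{ij}|\in[0,1]$ is a function of $\lambda_{ij}$ alone and has mean $q$. These terms are independent, so Lemma~\ref{lem:tails}(a) gives the second inequality except with probability $e^{-qn^2/32}$.

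By Lemma~\ref{lem:tails}(b), $\sum_i\xi_i^2\le4n$ except with probability $2^{n/2}e^{-n}\le e^{-n/2}$. Since $\tilde\xi_{ij}^2\le\xi_i^2+\xi_j^2$ and $\tau\le q/48$, we then have $\eta\le\sqrt8\,\tau\le q/16$. The exceptional probabilities sum to at most $4e^{-qn/32}$.

\paragraph{Step 2: Signs at the Endpoints.}
Assume \eqref{eq:three}, and note that $|t|,|\tilde s|\le1$ and $\avg{|\tilde u-\tilde s|}\le\eta\le\frac1{16}$. The inequality $x\tanh x\le x^2$ gives
\[
f'(\tfrac14)=\avg{\tilde u\tanh(\tilde u/4)}-\avg{t\tilde u}
\le\tfrac14(1+\eta)^2-(\tfrac12-\eta)<0 .
\]
The inequality $\log\cosh x\ge|x|-\log2$ gives
\[
f(A)\ge A\avg{(1-|t|)\,|\tilde u|}-\log2\ge A\Big(\frac q8-\eta\Big)-\log2\ge1-\log2>0=f(0).
\]
By convexity, $f'(A)>0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
Let $\rho_{ij}=\tanh(a_0\tilde u_{ij})-t_{ij}\in[-2,2]$. Differentiating \eqref{eq:F} and collecting the coefficient of each $z_i$ gives
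\[
\nabla_bF(\theta_0)=\avg{\rho\tilde z}=\sum_{i=1}^nc_iz_i,\qquad
c_i=\frac1{n^2}\sum_{j=1}^n\big(g_{ij}\rho_{ij}+(1-g_{ji})\rho_{ji}\big),\qquad |c_i|\le\frac4n .
\]
Condition on all the $s_i$, $\xi_i$ and $\lambda_{ij}$. This fixes $a_0$ and every $c_i$, while by \eqref{eq:law} the $z_i$ remain independent standard Gaussian vectors. The sum is therefore a centered Gaussian vector with covariance $(\sum_ic_i^2)I_{d-1}$, and $\sum_ic_i^2\le16/n$. Apply Lemma~\ref{lem:tails}(b) with $x=n\gamma^2/16$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}
For $\sigma\in\{\pm1\}^d$, consider the box $B_\sigma=\prod_{k=1}^d\sigma_k[1,2]$. By \eqref{eq:law}, the coordinates of $v_i$ are independent and symmetric. Each falls in $[1,2]$ with probability at least $\frac18$: a standard Gaussian does so with probability above $0.135$, and $u_i$ does so with probability at least $\frac12\Prob[0\le\xi_i\le1]>0.17$, since $\tau\le1$. Hence $\Prob[v_i\in B_\sigma]\ge2p$. By Lemma~\ref{lem:tails}(a) and a union bound, except with probability $2^de^{-pn/4}$, every box contains at least $pn$ of the $v_i$. Being convex, it then contains $\tilde v_{ij}$ for at least $p^2n^2$ pairs.

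Given a unit vector $h$, choose $\sigma$ with $\sigma_kh_k\ge0$ for all $k$. Every $v\in B_\sigma$ satisfies $h^\top v\ge\norm{h}_1\ge1$ and $|\theta^\top v|\le2\norm{\theta}_1$. Keeping only the pairs with $\tilde v_{ij}\in B_\sigma$, we get
\[
h^\top\nabla^2F(\theta)\,h=\avg{\sech^2(\theta^\top\tilde v)\,(h^\top\tilde v)^2}\ \ge\ p^2\sech^2(2\norm{\theta}_1),
\]
as required. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:dim}}\label{app:dim}
The case $d=1$ follows from Theorem~\ref{thm:main}, so let $d\ge2$. We replace the boxes by the convex sets
\[
B_{\sigma,\nu}=\{(u,z):\ \sigma u\in[1,2],\ \nu^\top z\in[1,2]\},\qquad \sigma=\pm1,\quad \nu\in\R^{d-1},\ \norm{\nu}=1 .
\]
By the estimates in Appendix~\ref{app:box}, each contains $v_i$ with probability at least $1/64$.

We use the Vapnik--Chervonenkis inequality in the following form \citep[Theorem~12.5]{devroye1996}. If a class of sets cuts out at most $\Pi$ subsets of any $n$ points, then for $n$ i.i.d.\ samples and any $\beta>0$, all its empirical frequencies are within $\beta$ of the true probabilities, except with probability $8\Pi e^{-n\beta^2/32}$. Half-spaces in $\R^d$ admit $\Pi=(en/(d+1))^{d+1}$ for $n>2(d+1)$ \citep[Chapter~13]{devroye1996}, and each $B_{\sigma,\nu}$ is an intersection of four half-spaces. Take $\beta=1/128$. Then every $B_{\sigma,\nu}$ contains at least $n/128$ data points, and so at least $(n/128)^2$ mixed points, except with probability
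\[
8\big(en/(d+1)\big)^{4(d+1)}e^{-n/2^{19}}\le8e^{-n/2^{20}} .
\]
The last inequality holds once $n/d$ exceeds an absolute constant.

Write a unit vector as $h=(h_1\sigma,h_2\nu)$ with $h_1,h_2\ge0$. For $v\in B_{\sigma,\nu}$ we have $1\le h^\top v\le2\sqrt2$ and $|\theta_0^\top v|\le2A$. So $F$ is strictly convex. Moreover, on the segment from $\theta_0$ to $\theta_0+rh$,
\[
h^\top\nabla^2F\,h\ \ge\ \alpha':=128^{-2}\sech^2(2A+1).
\]
This is all that \eqref{eq:taylor} uses. Hence Appendix~\ref{app:main} applies with $\alpha'$ in place of $\alpha$, and the failure probability \eqref{eq:failure} becomes
\[
4e^{-qn/32}+2^{d/2}e^{-n(\alpha'r)^2/256}+8e^{-n/2^{20}} .
\]
Since $\alpha'$ depends only on $q$, each term is at most $\delta/3$ when $C'$ is large enough in terms of $q$. \hfill$\square$

\section{Technical Lemma}
The following two bounds are standard. We include their proofs to keep the argument self-contained.

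\begin{lemma}\label{lem:tails}
\textup{(a)} If $X_1,\dots,X_N\in[0,1]$ are independent with means at least $m$, then $\Prob[\sum_iX_i\le Nm/2]\le e^{-Nm/8}$.
\textup{(b)} If $Z\sim N(0,I_k)$ and $x>0$, then $\Prob[\norm{Z}^2\ge x]\le2^{k/2}e^{-x/4}$.
\end{lemma}
\begin{proof}
Both follow from Markov's inequality. For (a), $e^{-x}\le1-\frac58x$ on $[0,1]$, so $\E e^{-\sum_iX_i}\le e^{-5Nm/8}$. For (b), $\E e^{\norm{Z}^2/4}=2^{k/2}$.
\end{proof}

\end{document}
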